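# A Computational Phase Transition for MPE Inference in Min-Based Possibilistic Networks with Random Degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deciding whether some evidence has an explanation of possibility at least $t$ is NP-complete in both min-based and product-based possibilistic networks. We study this problem when the graph and the most possible value in each table row are arbitrary, but the other degrees are independent and uniform. For min-based networks, the complexity then depends on $t$. With Boolean variables, logarithmically many observations and fixed $t\le 0.227$, forward sampling solves the problem in polynomial time with inverse-polynomial error, whatever the treewidth and the indegree. For every fixed $t\in(1/2,1)$, the problem is NP-hard under randomised reductions, even with constantly many observations. With $d$ values per variable, these two bounds become $1-O(\log d/d)$ and $1-1/d$. In the tractable range we also obtain exact most plausible explanations and posterior degrees, with the same error guarantee. Product-based networks remain NP-hard at every $t\in(0,1)$.

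## I. INTRODUCTION

Possibilistic networks are often proposed as a cheaper alternative to Bayesian networks. Benferhat, Levray and Tabia [1], [2] support this view by showing that maximum a posteriori (MAP) queries are NP-complete in possibilistic networks, whereas they are $\mathrm{NP}^{\mathrm{PP}}$-complete in Bayesian networks [3]. Their analysis also has a discouraging side. Most plausible explanation (MPE) queries are NP-complete for the minimum, for the product and for probabilities alike. Is there any broad setting in which the qualitative, min-based calculus makes exact inference tractable while the numerical ones do not?

This paper gives such a setting. In the spirit of smoothed analysis [4], an adversary chooses the graph, the evidence and the normal value of each variable in each context. The other degrees are drawn independently. The reduction to SAT in [1] creates one clause for each degree below the threshold $t$, so $t$ now determines what fraction of the adversary's clauses survive. For bounded domains, we prove the following.

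- If this fraction is below an explicit constant, then min-based inference with $k$ observations and error probability $\delta$ needs only $(2^k/\delta)^{O(1)}$ passes over the network. The constant does not depend on the graph. It is at least $0.227$, and it tends to $1$ as the domains grow.
- With uniform degrees and $d$-valued variables, the problem is NP-hard under randomised reductions for $1-1/d<t<1$, with $k$ constant.
- With the same degrees, product-based inference is NP-hard in this sense at every $t\in(0,1)$. So is MPE in the corresponding Bayesian networks.

The first statement is the main result. It is not a consequence of the graph falling apart. A variable with many parents keeps some of its clauses with overwhelming probability, so the surviving formula can have the full treewidth of the network.

**Earlier work.** For worst-case probability tables, small treewidth is essentially necessary for efficient inference, under complexity hypotheses [5], [6]. Fast ordinal propagation methods exist for arbitrary graphs, but they are not exact in general [7], [8]. Poole [9] analyses the average cost of search when exceptional values are very improbable. Our algorithm is a variant of Henrion's logic sampling [10]. The closest guarantee for sampling that we know is due to Dagum and Luby [11], who approximate Bayesian posteriors with few observations when the tables contain no extreme probabilities. Our sampler faces zeros in a constant fraction of the rows, and it must decide whether an event is reachable at all. Algorithms for semirandom planted constraint problems, such as [12], use random literal signs and high density, neither of which we assume.

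Section II defines the model and Section III states the results. Section IV proves tractability. Section V gives the reductions from 3SAT.

## II. POSSIBILISTIC NETWORKS AND RANDOM DEGREES

We refer to [13] for possibility theory. A network has variables $X_1,\dots,X_n$, numbered in a topological order of a directed acyclic graph (DAG). We identify the domain of $X_i$ with $\mathbb Z_{d_i}$, where $d_i\ge2$.

A *row* is a variable together with an instantiation $u$ of its parents. An *entry* is a row together with a value $x$ of that variable. Each entry has a degree $\pi(x\mid u)\in[0,1]$, and the largest degree in each row is $1$.

A *world* $\omega$ instantiates all variables and so uses $n$ entries. Its degree $\pi(\omega)$ is the minimum of their degrees in a min-based network, and their product in a product-based network. For evidence $e$ on a set $E$ of $k$ variables,
$$\Pi(e)=\max_{\omega\models e}\pi(\omega).$$
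A world attaining the maximum is an MPE. Its restriction to any set of query variables is a MAP assignment [1]. When $\Pi(e)>0$, the min-based posterior $\Pi(y\mid e)$ is $1$ if $\Pi(y,e)=\Pi(e)$, and is $\Pi(y,e)$ otherwise.

**Definition 1.** A *skeleton* consists of a DAG, the domains, and one *normal* value in each row. Normal entries have degree $1$. The other entries are *exceptional* and receive independent random degrees. The resulting network is:

- *$(t,q)$-random* if each exceptional degree is smaller than $t$ with probability at most $q$;
- *uniform* if each exceptional degree is drawn uniformly from $[0,1]$ and rounded down to $n$ binary digits.

The skeleton and the evidence are fixed before the draw. An algorithm receives them together with the drawn degrees. Error probabilities refer to both the degrees and the algorithm's coins.

In a $(t,q)$-random network, the distributions may differ between entries and may have atoms. This covers finite ordinal scales and rows with several fully possible values. Distributions with density at most $\phi$ give $q=\phi t$. A uniform network is $(t,t+2^{-n})$-random.

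## III. INFERENCE PROBLEMS AND MAIN RESULTS

**Definition 2.** The problem D-MPE is specified as follows.

**Input:** a possibilistic network, evidence $e$ and a threshold $t\in(0,1]$.

**Question:** is $\Pi(e)\ge t$?

Let $t_*=0.227\ldots$ be the root in $(0,1/2)$ of $H_2(t)=1-t$, where $H_2$ is the binary entropy in bits. Put
$$t_d=\max\{t_*,\ (25d)^{-2/(d-1)}\}.$$
Thus $t_d=1-O(\log d/d)$. For example, $t_{100}>0.85$.

**Theorem 1.** Fix $2\le d\le\bar d$ and $q<t_d$. There are a constant $C$ and a randomised algorithm with the following property. Take any $(t,q)$-random min-based network with domain sizes in $[d,\bar d]$, any evidence on $k$ variables, and any $\delta\in(0,1/2)$. The algorithm samples at most $(2^k/\delta)^C$ worlds, each in one pass over the network, and decides D-MPE at threshold $t$ with error probability at most $\delta$. Every "yes" comes with an explanation of degree at least $t$.

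**Corollary 1.** Under the same assumptions, the following can be computed in time polynomial in the input length, $2^k$ and $1/\delta$, with error probability at most $\delta$:

1. the value $\min\{\Pi(e),t\}$ and an explanation of at least that degree, hence exact MPE and MAP answers whenever $\Pi(e)<t$;
2. the value $\min\{\Pi(y\mid e),t\}$ for a value $y$ of any prescribed variable, whenever $\Pi(e)>0$.

Thus surprising evidence is easy to explain exactly. The next theorem shows that the restriction on $t$ and the use of the minimum are both needed.

**Theorem 2.** Fix $d\ge2$, $\zeta\in(0,1)$ and a rational $t$. Consider either min-based networks with $1-1/d<t<1$, or product-based networks with $0<t<1$. There is a randomised polynomial-time map from 3CNF formulas $\Psi$ with $M$ clauses to skeletons with evidence, such that:

- all domains have size $d$, and the indegree and the number of observations are bounded by a constant;
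- there are $O(M^{1+\zeta})$ variables in the min-based case and $O(M^2)$ in the product-based case;
- for large $M$, with probability at least $0.95$, the uniform network satisfies $\Pi(e)\ge t$ if and only if $\Psi$ is satisfiable.

Consequently, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm decides D-MPE on all these uniform networks with error probability at most $1/3$.

## IV. TRACTABLE INFERENCE IN MIN-BASED NETWORKS

### A. Solutions and completable prefixes

Fix $t$. An entry is *open* if its degree is at least $t$, and *closed* otherwise. Each exceptional entry $a$ is closed independently, with some probability $q_a\le q$. We allow $q_a=0$ and assume $q>0$.

A *solution* is a world that agrees with $e$ and uses only open entries. One exists exactly when $\Pi(e)\ge t$.

A prefix $(x_1,\dots,x_i)$ is *completable* if it extends to a world that agrees with $e$ and whose entries at $X_{i+1},\dots,X_n$ are open. This property depends only on the tables after $X_i$. Opening more entries preserves it.

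**Example 1.** Let $A,B$ be Boolean roots with normal value $0$. Let $C$ have normal value $A\wedge B$, and observe $C=1$. Suppose that $\pi(A{=}1)=\pi(B{=}1)=0.6$, and that the three exceptional entries for $C=1$ have degree $0.1$. At $t=0.2$, the only solution is $(1,1,1)$. Both of its exceptions are forced, because the prefixes $(0)$ and $(1,0)$ are not completable.

The proof has three steps. A fixed world is exponentially unlikely to have many forced exceptions. The same is then shown for the lexicographically first solution, although it depends on the draw. Finally, this implies that a sampler finds a solution quickly.

### B. Forced exceptions in a fixed world

Write $L=\prod_{X_i\in E}d_i$. For a world $\omega\models e$, we use the following notation.

- $J(\omega)$ is the set of indices at which $\omega$ uses an exceptional entry.
- $\nu_i$ is the normal value in the row that $\omega$ uses at $X_i$.
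- $\mathbb P^\omega$ is the law of the open entries after those of $\omega$ have been forced open.
- $N_\omega$ is the event that none of the prefixes $(\omega_1,\dots,\omega_{i-1},\nu_i)$, for $i\in J(\omega)$, is completable.

We compare the network with an auxiliary one in which the adversary's normal values play no role. For $0<r<1$, form a subset of $\mathbb Z_m$ by including each element independently with probability $1-r$. Let $\sigma_{m,r}$ be its law conditioned on being nonempty.

**Lemma 1.** Suppose that
$$q^{m-1}\sum_{j=0}^{m-1}r^{-j}\le1. \tag{1}$$
Then $r\ge q$. Moreover, for any row with $m$ values, a set with law $\sigma_{m,r}$ can be coupled with the row so that it contains only open values.

*Proof.* The term $j=m-1$ gives $r\ge q$. The normal value is always open, so it suffices to compare the other $m-1$ values. We may assume that each is closed with probability exactly $q$.

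The auxiliary set contains none of them with probability
$$\frac{(1-r)r^{m-1}}{1-r^m}=\Big(\sum_{j=0}^{m-1}r^{-j}\Big)^{-1}\ge q^{m-1}.$$
Given that they are nonzero, the two counts are $\mathrm{Bin}(m-1,1-r)$ and $\mathrm{Bin}(m-1,1-q)$ conditioned to be positive. Their likelihood ratio is monotone, so the first is stochastically smaller. Together with the displayed inequality, this shows that the auxiliary count is stochastically smaller without conditioning. Both sets are uniform given their sizes, which gives the coupling. ∎

The next proof uses a change of measure of the kind known as planting [14].

**Lemma 2.** Suppose that, for every $i$, some $r_i\in(0,1)$ satisfies (1) with $m=d_i$, and that $2/(1+r_i^{d_i/2})\ge c>0$. Then every $\omega\models e$ satisfies
$$\mathbb P^\omega(N_\omega)\le L\,c^{-|J(\omega)|}.$$

*Proof.* Fix $J=J(\omega)$ and the nonzero differences $h_i=\omega_i-\nu_i\in\mathbb Z_{d_i}$ for $i\in J$. Build an auxiliary network on the same DAG, giving each row of $X_i$ an independent open set with law $\sigma_{d_i,r_i}$.

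Consider the following procedure for selecting a world in this network. After choosing the first $i-1$ values, let $C_i$ be the set of values that give a completable prefix of length $i$. Put
$$B_i=\begin{cases}\{x\in C_i: x-h_i\notin C_i\}&\text{if } i\in J,\\ C_i&\text{otherwise.}\end{cases}$$
Choose uniformly among the open values in $B_i$, and abort if there are none. Let $P$ be the probability that the procedure outputs $\omega$.

*Upper bound on $P$.* Translate the domain of each unobserved variable by an arbitrary amount. This preserves the evidence, the auxiliary law and the selection rule. Hence all worlds agreeing with $e$ are output with the same probability, and
$$P\le \frac{L}{\prod_i d_i}. \tag{2}$$

*Lower bound on $P$.* From now on, evaluate $B_i$ along the prefixes of $\omega$. It depends only on the tables after $X_i$. Let $O_i$ be the open set of the row that $\omega$ uses at $X_i$. Then $P=\mathbb E\prod_i s_i$, where $s_i=1/|O_i\cap B_i|$ if $\omega_i\in O_i\cap B_i$, and $s_i=0$ otherwise.

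Condition on the later tables, and suppose that $\omega_i\in B_i$ and $|B_i|=b$. By symmetry among the values, the conditional mean of $s_i$ is
$$m_i=\frac{1-r_i^{\,b}}{b\,(1-r_i^{d_i})}.$$
This expression decreases in the real variable $b>0$, so $m_i\ge1/d_i$. If $i\in J$, the map $x\mapsto x-h_i$ injects $B_i$ into the complement of $C_i$. In that case $b\le d_i/2$, and
$$m_i\ge\frac{2}{d_i(1+r_i^{d_i/2})}\ge\frac c{d_i}.$$

Now generate the auxiliary tables under a modified law, in the order $X_n,\dots,X_1$. At $X_i$, stop with *failure* if $\omega_i\notin B_i$. Otherwise draw $O_i$ from $\sigma_{d_i,r_i}$ reweighted by $s_i/m_i$, and draw the other rows as before. Denoting the modified law by a tilde, we have
$$P=\widetilde{\mathbb E}\Big[\mathbf 1_{\text{no failure}}\prod_i m_i\Big]\ge\frac{c^{|J|}}{\prod_i d_i}\,\widetilde{\mathbb P}(\text{no failure}). \tag{3}$$

The reweighted set $O_i$ always contains $\omega_i$. The rest of it has a decreasing density with respect to independent inclusion with probability $1-r_i$. By Harris's inequality [15], it is stochastically dominated by that product law. Since $1-r_i\le1-q$, the set $O_i$ is dominated by the corresponding open set under $\mathbb P^\omega$. Lemma 1 gives the same domination for every other row.

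We can therefore couple the modified process with $\mathbb P^\omega$, table by table, so that every auxiliary open entry is also open under $\mathbb P^\omega$.

On $N_\omega$, the process cannot fail. Indeed, when it reaches $X_i$, all later entries of $\omega$ are open in the auxiliary network, so $\omega_i\in C_i$. For $i\in J$, the inclusion of open sets and the event $N_\omega$ give $\nu_i\notin C_i$. Thus $\omega_i\in B_i$ for every $i$.

Hence $\widetilde{\mathbb P}(\text{no failure})\ge\mathbb P^\omega(N_\omega)$. Comparing (2) and (3) finishes the proof. ∎

**Lemma 3.** Let all domains have at least $d$ values, and let $q<t_d$. There is a constant $c$, depending only on $q$ and $d$, such that every $\omega\models e$ satisfies
$$\mathbb P^\omega(N_\omega)\le L^2c^{-|J(\omega)|},\qquad\text{and}\qquad \ln c>\frac{q\ln(1/q)}{1-q}. \tag{4}$$

*Proof.* There are two cases.

- *Assume that $q<t_*$.* Take $r_i=q/(1-q)$. The left side of (1) becomes $\sum_j q^{m-1-j}(1-q)^j$, which is at most $1$ by the binomial theorem. Lemma 2 applies with $c=2/(1+r_i)=2(1-q)$. For this $c$, the second inequality in (4) is equivalent to $H_2(q)<1-q$, which holds for $q<t_*$.

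- *Assume that $q<(25d)^{-2/(d-1)}$.* This bound increases with $d$, so $(\sqrt q)^{d_i-1}\le1/(25d_i)$. Therefore $r_i=25^{-1/(d_i-1)}$ satisfies (1) with $\sqrt q$ in place of $q$. Also $r_i^{d_i/2}\le1/5$. Lemma 2 thus applies to the closing probabilities $\sqrt{q_a}$, with constant $5/3$.

  The union of two independent open sets with these closing probabilities has closing probabilities $q_a$. If $N_\omega$ holds for the union, it holds for both sets. This gives the first inequality in (4) with $c=25/9$. The second holds because $\ln(25/9)>1>q\ln(1/q)/(1-q)$. ∎

### C. From a fixed world to the first solution

In each row, put the normal value first and the others in increasing order. Order the worlds lexicographically accordingly. When a solution exists, let $Y$ be the number of exceptional entries in the first one.

A union bound based on Lemma 3 would lose a factor of about $n^s$ for worlds with $s$ exceptions. We avoid this loss by comparing two random networks, each of which has at most one first solution. The tool is a classical inequality of reliability theory [15, Section 2.5]. We include the proof for unequal probabilities.

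**Lemma 4.** Let $F$ be an event preserved by closing more entries, and let $0<\theta<1$. Let $\mathbb P_\theta$ be the law with closing probabilities $q_a^\theta$. Then $\mathbb P(F)^\theta\le\mathbb P_\theta(F)$.

*Proof.* Put $g=1/\theta$. Induct on the number of entries, conditioning on one entry $a$, and write $z=q_a^\theta$. The induction step reduces to
$$z^gx^g+(1-z^g)y^g\le(zx+(1-z)y)^g\qquad(x\ge y\ge0).$$
The two sides agree at $x=y$. Their derivatives in $x$ are $gz(zx)^{g-1}$ and $gz(zx+(1-z)y)^{g-1}$, and the first is at most the second. ∎

**Proposition 1.** Let all domains have at least $d$ values, and let $q<t_d$. There is $\kappa<1$, depending only on $q$ and $d$, such that for every $s\ge0$,
$$\mathbb P(\text{a solution exists and }Y=s)\le L^2\kappa^s.$$

*Proof.* Fix $\omega\models e$ with $s$ exceptional entries. Let $F_\omega$ be the event that no solution precedes $\omega$ once the entries of $\omega$ are forced open. This event does not depend on the original status of those entries, so
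$$\mathbb P(\omega\text{ is the first solution})=\mathbb P(F_\omega)\prod_a(1-q_a),$$
where $a$ ranges over the exceptional entries of $\omega$. The same identity holds under $\mathbb P_\theta$, with $q_a^\theta$ in place of $q_a$.

If a prefix in the definition of $N_\omega$ were completable, it would yield an earlier solution. Hence $\mathbb P(F_\omega)\le\mathbb P^\omega(N_\omega)\le L^2c^{-s}$. The event $F_\omega$ is preserved by closing entries, so Lemma 4 gives
$$\mathbb P(F_\omega)=\mathbb P(F_\omega)^{1-\theta}\,\mathbb P(F_\omega)^\theta\le L^2c^{-s(1-\theta)}\,\mathbb P_\theta(F_\omega).$$

The ratio $(1-x)/(1-x^\theta)$ increases on $[0,1)$, being the slope of the chord of the convex function $z^{1/\theta}$ between $x^\theta$ and $1$. It follows that
$$\mathbb P(\omega\text{ is first})\le L^2\kappa(\theta)^s\,\mathbb P_\theta(\omega\text{ is first}),\qquad \kappa(\theta)=\frac{1-q}{1-q^\theta}\,c^{\theta-1}.$$
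Sum over all $\omega\models e$ with $s$ exceptions. The events on the right are disjoint, so the sum is at most $L^2\kappa(\theta)^s$.

Finally, $\kappa(1)=1$, and (4) gives
$$(\ln\kappa)'(1)=\ln c-\frac{q\ln(1/q)}{1-q}>0.$$
Thus $\kappa(\theta)<1$ for $\theta$ slightly below $1$. ∎

### D. The sampling algorithm

Fix a rational $\gamma\in(0,1)$ small enough that
$$q':=\frac{q}{1-\gamma+\gamma q}<t_d.$$

**Definition 3.** The *sampler* visits $X_1,\dots,X_n$ in order. In the current row, it marks each open exceptional value independently with probability $\gamma$. It then chooses uniformly among the normal value and the marked values.

The sampler uses only open entries. Let $W$ be the probability, given the network, that its output agrees with $e$. Then $W>0$ exactly when a solution exists. The next proposition shows that $W$ is rarely both positive and very small.

**Proposition 2.** Under the assumptions of Theorem 1, there are $\alpha,A>0$, depending only on $q,d,\bar d$, such that
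$$\mathbb E\big[W^{-\alpha};\,W>0\big]\le AL^2.$$

*Proof.* Make the sampler's marks and choices in advance in every row, and write $f$ for the chosen values. Regard $f$ as a new family of normal values. Let $Y_f$ be the number of exceptions in the first solution for this new skeleton.

First condition on the marks and on $f$. The marked entries and the original normal entries are open. The others remain independent, and each is closed with probability $q_a/(1-\gamma+\gamma q_a)\le q'$. Proposition 1 therefore applies with $q'$. Choose $\lambda>0$ with $\kappa\exp(\lambda)<1$. Averaging over the conditioning gives
$$\mathbb E\big[\exp(\lambda Y_f);\,W>0\big]\le AL^2,\qquad A=\frac1{1-\kappa\exp(\lambda)}. \tag{5}$$

Now condition instead on the set $O$ of open entries, and assume that $W>0$. The first solution for $f$ is built one variable at a time. It takes the value proposed by $f$ if this keeps the prefix completable. Otherwise it takes the least open value $x_0$ that does so.

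Given $O$ and the current prefix, let $w(x)$ be the probability that $f$ proposes $x$. Every open value has $w(x)\ge\gamma/\bar d$. Let $z$ be the probability that the proposal is rejected. The next value has the law $w$ with the rejected mass moved to $x_0$. Its Kullback–Leibler divergence from $w$ is
$$(w(x_0)+z)\ln\Big(1+\frac z{w(x_0)}\Big)\le\frac z{w(x_0)}\le\frac{\bar d}{\gamma}\,z.$$

The number of rejections is $Y_f$. By the chain rule, the divergence of the law of the first solution from the law of the sampler is at most $(\bar d/\gamma)\,\mathbb E[Y_f\mid O]$. The former law is supported on solutions, and the latter gives them total mass $W$. The divergence is therefore at least $\ln(1/W)$.

Put $\alpha=\lambda\gamma/\bar d$. By Jensen's inequality,
$$W^{-\alpha}\le\exp\big(\lambda\,\mathbb E[Y_f\mid O]\big)\le\mathbb E[\exp(\lambda Y_f)\mid O].$$
Take expectations and apply (5). ∎

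*Proof of Theorem 1.* Let $w_0=(\delta/(2AL^2))^{1/\alpha}$. Proposition 2 and Markov's inequality give $\mathbb P(0<W<w_0)\le\delta/2$.

Draw $\lceil\ln(2/\delta)/w_0\rceil$ independent samples, and answer "yes" if one agrees with $e$. If $W=0$, the answer is correct. If $W\ge w_0$, it is wrong with probability at most $\delta/2$. Since $L\le\bar d^{\,k}$, the number of samples is at most $(2^k/\delta)^C$ for a suitable $C$. ∎

*Proof of Corollary 1.* Let $S$ be the number of entries. Run the algorithm with error parameter $\delta/(S+1)$ at threshold $t$, and also at each positive table degree below $t$. Keep the best explanation found. If none is found, take any world agreeing with $e$.

For the run associated with an entry, condition on its degree being $\tau<t$. That entry is open at threshold $\tau$. The other exceptional entries are independently closed with probability at most $q$, so Theorem 1 applies. All runs are therefore correct with probability at least $1-\delta$. Since $\Pi(e)$ is a table degree, item 1 follows.

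For item 2, compute $a=\min\{\Pi(y,e),t\}$ and $b=\min\{\Pi(e),t\}$, each with error probability $\delta/2$. The required value is $a$ if $a<b$, and $t$ otherwise. ∎

For constant $k$, the evidence may even be chosen after the draw. There are at most $(n\bar d+1)^k$ choices. By Proposition 2 and a union bound, with probability at least $1-\delta$, every one of them has either $W=0$ or $W\ge(\delta/n)^{O(1)}$.

## V. FROM 3SAT TO NETWORKS WITH RANDOM DEGREES

The reduction of [1] evaluates a formula inside the network and observes its output. Random degrees allow each gate to give a wrong value. We restore reliability by redundancy, following von Neumann's idea [16].

### A. A reliable test

**Definition 4.** Let $K\ge1$, and let $P$ be a predicate on at most $2K+1$ variables. A *test for $P$* consists of layers of $2K,2K-1,\dots,K$ new $d$-valued variables.

- Each variable in the first layer has the arguments of $P$ as parents. Its normal value is $1$ if $P$ holds, and $0$ otherwise.
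- Each later variable has the preceding layer as parents. Its normal value is $1$ if they all equal $1$, and $0$ otherwise.

The test *accepts* in a world if all variables in its last layer equal $1$.

A layer *leaks* if, for some instantiation of its parents with normal value $0$, its entries for the value $1$ have combined degree at least $t$. A test is *sound* if none of its layers leaks. In a world of degree at least $t$, a sound test accepts only if $P$ holds.

**Lemma 5.** In either case of Theorem 2, and for every $\varepsilon>0$, there is $K$ such that every test is sound with probability at least $1-\varepsilon$.

*Proof.* Let $p_j$ be the probability that $j$ independent uniform degrees combine to at least $t$. For the minimum, $p_j\le(1-t)^j$. For the product, taking negative logarithms and bounding the exponential density by $1$ gives $p_j\le(\ln(1/t))^j/j!$.

A layer of size $j$ has at most $d^{j+1}$ parent instantiations. The test is therefore unsound with probability at most $\sum_{j\ge K}d^{j+1}p_j$. This series converges for the minimum when $d(1-t)<1$, and for the product at every $t>0$. Take $K$ large. ∎

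### B. The reduction

*Proof of Theorem 2.* Choose $\varepsilon\in(0,1/200]$ so that $\mu=2(1-\varepsilon)$ satisfies $1/\log_2\mu<1+\zeta$. Take $K$ from Lemma 5. The skeleton has two parts.

1. For each of the at most $3M$ variables of $\Psi$, create a directed path of $\ell$ nodes. The first has normal value $0$, and each later node normally copies its parent. The propositional variable is true when the last node equals $1$. Take $\ell=\lceil\ln^2M\rceil$ for the minimum, and $\ell=M\lceil12/\ln(1/t)\rceil$ for the product.
2. Create a complete binary tree of tests of height $h$, where $h$ is least with $\mu^h\ge M\ln^2M$. Each leaf tests an independent, uniformly chosen clause. Each internal test checks that the two tests below it accept.

The evidence says that the top test accepts. It involves $K$ variables, and the indegree is at most $2K+1$. The tree has $O(M^{1+\zeta})$ variables, which gives the size bounds.

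*Assume that $\Psi$ is satisfiable.* Fix a satisfying assignment. On the path of each true variable, switch from $0$ to $1$ at the best of the $\ell$ available entries. Use normal values everywhere else. All tests then accept.

For the minimum, some path lacks an open switch with probability at most $3M(t+2^{-n})^\ell=o(1)$.

For the product, the best degree on a path before rounding is $\exp(-\xi/\ell)$, where $\xi$ is a standard exponential variable. With probability $1-o(1)$, these independent variables sum to at most $6M$. The world then has degree at least $\sqrt t-3M2^{-n}\ge t$.

*Assume that $\Psi$ is unsatisfiable.* Call a leaf *enforced* if all tests strictly above it are sound. The number of enforced leaves dominates generation $Z_h$ of a branching process in which each individual has two children with probability $1-\varepsilon$, and none otherwise. The usual moment formulas give
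$$\mathbb EZ_h=\mu^h,\qquad \operatorname{Var}(Z_h/\mu^h)\le\frac{4\varepsilon(1-\varepsilon)}{\mu(\mu-1)}=\frac{2\varepsilon}{1-2\varepsilon}.$$
By Chebyshev's inequality, at least $\mu^h/2$ leaves are enforced with probability at least $1-9\varepsilon$.

Each of them, independently, is a sound test of a given clause with probability at least $(1-\varepsilon)/M$. Hence some clause has no sound enforced leaf with probability at most $M\exp(-(1-\varepsilon)\ln^2M/2)=o(1)$.

Outside these events, an explanation of degree at least $t$ would satisfy every clause. Thus $\Pi(e)<t$ with probability at least $1-9\varepsilon-o(1)\ge0.95$.

Finally, an algorithm with error probability at most $1/3$ would decide satisfiability with probability at least $2/3-0.05>0.6$. Repetition would put 3SAT in BPP. ∎

The number of observations in Theorem 1 cannot be unrestricted either. With Boolean variables, replace the tree by $\lceil\ln^2M\rceil$ nodes per clause, each normally equal to the truth value of that clause and observed to be $1$. For any fixed $t\in(0,1)$, with probability $1-o(1)$, every falsifying assignment of a clause meets a closed entry. The problem is then NP-hard under randomised reductions.

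### C. Product-based and Bayesian networks

Although the product has no polynomial range, it has an advantage at high thresholds. The following estimate adapts a counting argument used for random integer programs [17], [18].

**Proposition 3.** For $t\in(0,1)$, D-MPE in uniform product-based networks with $d$-valued variables can be solved without error in expected time $\exp\big(2\sqrt{(d-1)n\ln(1/t)}\big)$, up to a factor polynomial in the input length.

*Proof.* Enumerate by depth-first search the prefixes whose product of degrees is at least $t$. For $\beta>0$, an exceptional degree $U$ satisfies $\mathbb EU^\beta\le1/\beta$. By independence and Markov's inequality, the expected number of surviving prefixes of any given length is at most
$$t^{-\beta}\big(1+(d-1)/\beta\big)^n.$$
Take $\beta=\sqrt{(d-1)n/\ln(1/t)}$. ∎

Suppose that 3SAT has no randomised algorithm with running time $2^{M^{1-\varepsilon}}$ for any $\varepsilon>0$. This is a randomised form of the hypothesis SH [19]. Theorem 2 then shows that the power $1/2$ of $n$ in Proposition 3 is optimal. For the minimum with $1-1/d<t<1$, it excludes time $2^{n^{1-\varepsilon}}$, with a constant number of observations depending on $\varepsilon,d,t$. Under this hypothesis, each calculus is harder than the other at some thresholds.

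Dividing each row of a uniform network by its sum gives a Bayesian network. Here MPE is hard without evidence, and hence also after adding arbitrarily surprising evidence on isolated variables.

**Proposition 4.** Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm finds an MPE with probability at least $2/3$ in every such random Bayesian network. This holds with Boolean variables, indegree at most four and empty evidence.

*Proof.* Given a 3CNF formula with $M$ clauses, create a root for each of its variables. For each clause, add $M^3$ copies of a gadget $R\to X\to Z$, where $X$ also has the variables of the clause as parents. The normal value of $X$ is $R$ if the clause is true, and $0$ otherwise. All other normal values are $0$.

For an instantiation $u$ of the clause's variables, let $V(u)\in[-3\ln2,0]$ be the largest log-probability of $(R,X,Z)$ given $u$. Its law depends only on whether $u$ satisfies the clause.

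First ignore rounding, and put $c_x=\max_z\Pr(z\mid x)$. Condition on the unordered pair $\{c_0,c_1\}$ and on the other degrees of the gadget. Let $P_r$ be the best log-probability with $R=r$ when the normal value of $X$ has the larger $c_x$. Let $Q_r\le P_r$ be the same quantity when it has the smaller $c_x$. By symmetry, assume that $P_0\ge P_1$. The conditional means of $V$ for a true and a false clause are, respectively,
$$\tfrac12\big(P_0+\max\{Q_0,P_1\}\big)\quad\text{and}\quad\tfrac12\big(P_0+\max\{Q_0,Q_1\}\big).$$

The first is never smaller. It is strictly larger when $R$ is nearly uniform, $X$ is nearly deterministic and $\{c_0,c_1\}$ is close to $\{1/2,1\}$, an event of positive probability. So the two expectations differ by a positive constant. Since $V$ is uniformly continuous in the degrees, a gap $\sigma>0$ remains after rounding, for large $M$.

By Hoeffding's inequality, with probability $1-o(1)$, the sum over the $M^3$ copies is within $M^{7/4}$ of its mean for every clause and every $u$. Also with probability $1-o(1)$, the roots give a fixed satisfying assignment, if there is one, log-probability at least $-M^2$. Each false clause loses at least $\sigma M^3$ in the mean, which exceeds the combined effect $O(M^{11/4})$ of these terms. Hence, with probability $1-o(1)$, every MPE satisfies the formula whenever it is satisfiable. ∎

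## VI. CONCLUSIONS

The NP-completeness results of [1] conceal a real difference between qualitative and numerical uncertainty. With independent uniform degrees, bounded domains and few observations, min-based networks admit polynomial-time inference with high probability throughout a fixed range of degrees, on every graph. That range approaches the whole scale as the domains grow. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, product-based networks have no such range.

Two questions remain open. The first is the complexity between $t_d$ and $1-1/d$, including whether a single critical value separates the two regimes. The second is whether the negative answers of the sampler can be certified in polynomial time with high probability.
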